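# One Exponential Sum Suffices for the Sample Complexity of Link Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Link prediction from few observations needs a prior, and the symmetry of the embedding space can supply one. Gao, Li, Zhou and Guo (2025) quantify this effect by a sample complexity bound for arbitrary finite metric spaces, and use it to compare their complete-tree (CT) space with a discrete sphere. We prove the bound, with the same constants, by applying Markov's inequality once to a sum over node placements. The proof does not count hypotheses and invokes no PAC lemma or monotonicity assumption. We also reduce the symmetry estimate for the CT space to counting the edges of a tree. The original argument tacitly assumes that its distance-preserving maps keep coordinates non-overlapping. We make this convention explicit, show that the printed bound is false without it, and obtain from the same proof a corrected bound for unrestricted maps.

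## 1. Introduction

A network embedding places the nodes of a graph in a metric space and predicts links from distances. Placements with equal distances make equal predictions, so a symmetric space gives a learner fewer ways to overfit. The main theorem of Gao et al. (2025, Theorem 4.2) turns this observation into a sufficient sample size. The bound is logarithmic in the number of placements divided by the least number of congruent copies of a placement.

Their proof, the only one we know, has two layers. It maps placements onto distance matrices, identifies these with hypotheses, and estimates the number of hypotheses from the fibers of the map. It then imports the PAC bound for finite classes, which rests on Hoeffding's tail inequality and a union bound.

One step can replace both layers. If a placement overfits, then all its congruent copies overfit by the same amount. A single failure therefore makes many terms of an exponential sum large at once, and Markov's inequality shows that this is unlikely. The contributions are as follows:

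1. **General bound.** We prove the main theorem from first principles in two short paragraphs (Appendix A.1).

2. **Comparison of spaces.** We prove the CT estimate without a recursion, an extremal configuration, or rounding. Elementary linear algebra gives the estimate needed for the sphere.

3. **Exact scope.** We identify where the printed statements need amendment and prove that the amendments are necessary.

## 2. Related Work

The bounds are due to Gao et al., and the tools used here are classical. Our contribution is the shorter route between them, together with the corrections.

### 2.1. Generalization in Link Prediction

Suzuki et al. (2023) bound the generalization error of graph embeddings in metric spaces. Jiao et al. (2026) combine Rademacher complexity with sensitivity to missing edges. The bound considered here differs from both in depending on a count of distance-preserving maps. The finite-class PAC lemma behind its original proof can be found in Shalev-Shwartz & Ben-David (2014).

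### 2.2. Symmetry of Parameters

Applying Markov's inequality to an exponential average over parameters is a standard PAC-Bayes device (McAllester, 1999; Catoni, 2007). Our argument is an elementary instance with a uniform prior, and its moment estimate is due to Hoeffding (1963). Gains from symmetry are studied for PAC-Bayes bounds by Lyle et al. (2020), Aladrah & Anselmi (2026) and Honavar et al. (2026), and for covering numbers by Shen (2023). None of these results is assumed below.

### 2.3. Symmetry of Trees and Spheres

The letter shifts that we use on trees come from iterated wreath products of cyclic groups (Kaloujnine, 1948; Orellana et al., 2004), although we need no group theory. Locating a congruent copy one vertex at a time is familiar from discrete geometry; see Agarwal & Sharir (2002).

## 3. Preliminaries

We recall the learning problem and then the node representations, following the setting of Gao et al. Logarithms are natural, $[a]=\{1,\dots,a\}$, and $A(a,v)=a(a-1)\cdots(a-v+1)$.

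### 3.1. Link Prediction from Samples

Let $V=[v]$ be the node set, and let $D$ be any distribution on labeled pairs $(x,y)\in(V\times V)\times[0,1]$. The training set $S$ consists of $s$ independent draws from $D$. For a loss $\ell$ with values in $[0,1]$, put
$$L_D(h)=\mathbb E\,\ell(h(x),y),\qquad L_S(h)=\frac1s\sum_{i=1}^s\ell(h(x_i),y_i).$$

### 3.2. Node Placements in a Finite Metric Space

Let $d$ be any metric on $M=[m_1]^n$, let $m=m_1^n$, and assume $v\le m_1$. A *placement* is an injection $f:V\to M$. It defines the predictor
$$h_f(i,j)=g_{ij}\big(d(f(i),f(j))\big).$$
The functions $g_{ij}:\mathbb R\to[0,1]$ are fixed before sampling, as they must also be for the original proof. Gao et al. take them to be strictly decreasing, whereas here they are arbitrary.

A subset of $M$ is *non-overlapping* if any two of its points differ in every coordinate. A placement is non-overlapping if its image is. The hypothesis space is
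$$H=\{h_f: f\text{ is non-overlapping}\}.$$
There are $A(m,v)$ placements, of which $A(m_1,v)^n$ are non-overlapping.

## 4. Theoretical Bounds for Finite Metric Spaces, Trees and Spheres

Section 4.1 states the general bound, Section 4.2 compares the two spaces, and Section 4.3 explains the differences from the printed statements. Items 4.1–4.6 are numbered as in Gao et al. Appendix A contains the proofs.

### 4.1. Bound for an Arbitrary Finite Metric Space

**Definition 4.1. Submetries.** For a non-overlapping set $B\subseteq M$, let $\mathrm{Sub}(B,M)$ be the set of distance-preserving maps $\sigma:B\to M$. Let $\mathrm{Sub}^*(B,M)$ consist of those whose image is non-overlapping. Write $\mathrm{MinSub}(l,M)$ and $\mathrm{MinSub}^*(l,M)$ for the least sizes of these sets over non-overlapping $B$ with $|B|=l$.

Gao et al. define the unstarred set. Their proof, however, counts every $\sigma\circ f$ among the $A(m_1,v)^n$ non-overlapping placements, so it uses the starred set. We treat both.

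**Theorem 4.2.** *Let $R$ be either of the ratios*
$$\text{(a)}\quad \frac{A(m_1,v)^n}{\mathrm{MinSub}^*(v,M)},\qquad\qquad \text{(b)}\quad\frac{A(m,v)}{\mathrm{MinSub}(v,M)}.$$
*Let $\epsilon,\delta\in(0,1)$, and suppose that*
$$s\ \ge\ s_{lb}:=\frac{\log(2R/\delta)}{2\epsilon^2}.\tag{1}$$
*Then, with probability at least $1-\delta$, every $h\in H$ satisfies $|L_S(h)-L_D(h)|\le\epsilon$.*

Part (a) is the theorem of Gao et al. under the convention their proof uses. Their threshold has $\lceil R\rceil$ in place of $R$, and is therefore at least as large. When $n=1$, the two parts coincide. We retain their symbol $s_{lb}$, which denotes a *sufficient* sample size.

### 4.2. Bounds for the CT Space and the Sphere

For fixed $m_1,n,v$, the geometry affects (1) only through the denominator of $R$. We therefore need many submetries for trees and few for spheres.

**Definition 4.3. CT Space.** Let $b,k\ge2$. Identify the leaves of the complete $b$-ary tree with $k$ layers with the words in $\mathbb Z_b^{k-1}$. If two words first differ at position $i$, their lowest common ancestor has height $\mathrm{lca}=k-i$. Equal words have $\mathrm{lca}=0$. The space $M_{CT}$ consists of $n$-tuples of words, with
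$$d_{CT}(x,y)=\frac1{n(k-1)}\sum_{j=1}^n\mathrm{lca}(x^{(j)},y^{(j)}).$$
Thus $m_1=b^{k-1}$ and $m=b^{n(k-1)}$.

**Theorem 4.4.** *For $1\le l\le b^{k-1}$,*
$$\mathrm{MinSub}(l,M_{CT})\ \ge\ \mathrm{MinSub}^*(l,M_{CT})\ \ge\ b^{\frac{n(l-1)}{b-1}}=m^{\frac{l-1}{(k-1)(b-1)}}.\tag{2}$$
*The second inequality is strict unless $b=2$ and $l=2^{k-1}$.*

The reason is that $l$ leaves have at least $(l-1)/(b-1)$ proper ancestors, and the children of each ancestor can be rotated in $b$ ways.

Next, let $M_{Eu}$ consist of $m=m_1^n$ points of the unit sphere in $\mathbb R^{n+1}$, with angular distance and any labeling by $[m_1]^n$. Gao et al. regard these points as evenly distributed, without defining the term. We call $M_{Eu}$ *evenly distributed* if, for $1\le j\le n$, each affine subspace of dimension $j+1$ contains at most $m_1^j$ of its points. In other words, a $j$-dimensional subsphere holds at most $m_1^j$ points. For example, points in general position qualify when $m_1\ge3$.

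**Theorem 4.5.** *Let $1\le l\le m_1$. If $M_{Eu}$ is evenly distributed, then*
$$\mathrm{MinSub}^*(l,M_{Eu})\le\mathrm{MinSub}(l,M_{Eu})\le 2m^{\frac{n+1}{2}}.$$
*For arbitrary $M_{Eu}$, the same holds with $2m^n$ on the right.*

**Proposition 4.6.** *Give the two spaces the same $m_1,n,v,\epsilon,\delta$, and use the same part of Theorem 4.2 for both. If $M_{Eu}$ is evenly distributed, then*
$$s_{lb}^{Eu}-s_{lb}^{CT}\ \ge\ \frac1{2\epsilon^2}\left[\left(\frac{v-1}{(k-1)(b-1)}-\frac{n+1}{2}\right)\log m-\log2\right].$$
*For arbitrary $M_{Eu}$, the same holds with $n$ in place of $(n+1)/2$.*

Hence **the CT space has the better guarantee once $v$ is large compared with $n(k-1)(b-1)$, however the sphere is discretized.**

### 4.3. Necessity of the Amendments

Our statements differ from the printed ones in three places. First, Theorem 4.2 as printed pairs the numerator of (a) with the denominator of (b). Second, Theorem 4.4 is printed with a strict inequality in all cases. Third, Theorem 4.5 is printed as an equality. None of these forms holds in general.

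**Proposition 4.7.**

1. *For every $s\ge1$, there is an instance of Section 3 with a strictly decreasing link function such that $A(m_1,v)^n<\mathrm{MinSub}(v,M)$ and, with probability one, some $h\in H$ has $L_D(h)-L_S(h)\ge1/4$.*
2. *If $b=2$ and $l=2^{k-1}$, equality holds throughout (2), for every $n$.*
3. *If $n=2$ and $m$ is sufficiently large, every $M_{Eu}$ has $\mathrm{MinSub}(l,M_{Eu})<2m^{3/2}$.*

In part 1, the printed threshold equals $\log(2/\delta)/(2\epsilon^2)$, yet the conclusion fails for $\epsilon<1/4$ and arbitrarily large $s$. No constant factor can therefore repair the literal formula. Proposition 4.7 is not used to prove the other results.

## 5. Conclusion and Discussion

The general bound and the comparison of spaces follow from three elementary arguments, summarized in Table 1.

*Table 1.* Ingredients of the two treatments.

| Result | Gao et al. (2025) | This paper |
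|---|---|---|
| General bound | Identification of hypotheses with distance matrices, fiber count, imported PAC lemma | Markov's inequality for one sum |
| CT space | Recursion for the isometry group, extremality of tightly packed leaves, rounding to a power of $b$ | Letter shifts and an edge count |
| Sphere | Imported parameterization of rotations, discretized angles | Images of a basis |

As in the original work, the comparison concerns sufficient sample sizes. It does not show that every Euclidean learner needs more data. The separate expressivity theorem and the leaf matching algorithm of Gao et al. are outside our scope.

## A. Theoretical Proofs

### A.1. Theorem 4.2

Let $F$ be the set of non-overlapping placements in case (a), and of all placements in case (b). Let $\mu$ be the corresponding denominator, so that $R=|F|/\mu$. Put
$$\Delta_f=L_S(h_f)-L_D(h_f),\qquad Z=\sum_{f\in F}\cosh(4\epsilon s\Delta_f).$$

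For a random variable $\xi\in[0,1]$, the function $\psi(\lambda)=\log\mathbb E e^{\lambda(\xi-\mathbb E\xi)}$ satisfies $\psi(0)=\psi'(0)=0$. Its second derivative is the variance of $\xi$ under the law reweighted by $e^{\lambda\xi}$, which is at most $1/4$ because $|\xi-\frac12|\le\frac12$. Hence $\psi(\pm4\epsilon)\le2\epsilon^2$. Each $s\Delta_f$ is a sum of $s$ independent variables of the form $\xi-\mathbb E\xi$, so $\mathbb EZ\le|F|e^{2s\epsilon^2}$.

Suppose that $|\Delta_f|>\epsilon$ for some non-overlapping $f$. By Definition 4.1, at least $\mu$ distinct placements $\sigma\circ f\in F$ have the same distances as $f$, and thus the same gap. Then $Z\ge\frac\mu2e^{4s\epsilon^2}$. By Markov's inequality, this has probability at most
$$\frac{|F|e^{2s\epsilon^2}}{\frac\mu2e^{4s\epsilon^2}}=2Re^{-2s\epsilon^2}\le\delta.\qquad\square$$

### A.2. Theorem 4.4

Let $W$ be a set of $l$ leaves, and let $P$ be the set of their proper prefixes, including the empty word. The tree on $P\cup W$ has $|P|+l-1$ edges, and each joins a vertex of $P$ to one of its $b$ children. Thus $|P|+l-1\le b|P|$, that is,
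$$|P|\ge\frac{l-1}{b-1},\tag{3}$$
with equality only if $W$ contains every leaf.

For each function $t:P\to\mathbb Z_b$, define a map on $W$ by
$$\sigma_t(x)_i=x_i+t(x_1\cdots x_{i-1}).$$
If $x$ and $y$ first differ at position $i$, their first $i$ letters receive the same shifts. Their images therefore also first differ at position $i$, so $\sigma_t$ preserves $\mathrm{lca}$. Every value of $t$ can be recovered as some $\sigma_t(x)_i-x_i$, so these $b^{|P|}$ maps are distinct.

Now let $B\subseteq M_{CT}$ be non-overlapping with $|B|=l$. Each of its $n$ coordinate projections is a set of $l$ leaves. Choosing a map $\sigma_t$ separately in each coordinate preserves distances and non-overlap. This gives at least $b^{n(l-1)/(b-1)}$ elements of $\mathrm{Sub}^*(B,M_{CT})$ and proves (2).

If $l<b^{k-1}$, the bound is strict because (3) is. If $l=b^{k-1}$ and $b\ge3$, negating every letter gives one more map, since $a\mapsto-a$ is not a translation of $\mathbb Z_b$. $\square$

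### A.3. Theorem 4.5

Let $B$ be non-overlapping, and choose a basis $x_0,\dots,x_r\in B$ of its linear span, where $r\le n$. A map $\sigma\in\mathrm{Sub}(B,M_{Eu})$ preserves inner products, and hence the norm of every linear combination of points of $B$. So $\sigma(x_0),\dots,\sigma(x_r)$ are linearly independent and determine $\sigma$.

Once $\sigma(x_0),\dots,\sigma(x_{i-1})$ are chosen, the prescribed inner products confine $\sigma(x_i)$ to an affine subspace of dimension $n+1-i$. For $i<n$, even distribution leaves at most $m_1^{n-i}$ choices. For $i=n$, the subspace is a line and meets the sphere at most twice. Therefore
$$|\mathrm{Sub}(B,M_{Eu})|\le2m_1^{n+(n-1)+\dots+1}=2m^{\frac{n+1}2}.$$
Without even distribution, each step $i<n$ has at most $m$ choices, which gives $2m^n$. $\square$

### A.4. Proposition 4.6

The two ratios $R$ have the same numerator. If $\mu_{CT}$ and $\mu_{Eu}$ are their denominators, then
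$$s_{lb}^{Eu}-s_{lb}^{CT}=\frac{\log\mu_{CT}-\log\mu_{Eu}}{2\epsilon^2}.$$
Apply Theorems 4.4 and 4.5 with $l=v$. $\square$

### A.5. Proposition 4.7

**Part 1.** Take $v=2s+1$, $m_1=2v$ and $n=4v^2$. Color each point of $[m_1]^n$ by the parity of its first coordinate. Put distinct points at distance $1$ if their colors agree, and at distance $2$ otherwise. This is a metric, and every color-preserving injection preserves it. When such an injection is built on $v$ points, each point has at least $m/2-v\ge m/4$ available images. Consequently
$$A(m_1,v)^n\le m^v\Big(1-\frac1{2v}\Big)^n\le m^ve^{-2v}<(m/4)^v\le\mathrm{MinSub}(v,M).$$

Let the graph be a star with $2s$ leaves, and let $D$ be uniform on its edges, each labeled $1$. Use the loss $\ell(p,y)=|p-y|$ and the link function $g(t)=1/(1+3^{2t-3})$, so that $g(1)=3/4$ and $g(2)=1/4$.

Given $S$, assign distinct even first coordinates to the center and the sampled leaves. Assign distinct odd first coordinates to the other leaves, and give node $i$ the value $i$ in every remaining coordinate. This placement is non-overlapping. Its loss is $1/4$ on sampled edges and $3/4$ on unsampled edges. At least half of the edges are unsampled, so $L_S=1/4$ and $L_D\ge1/2$.

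**Part 2.** Let $B=\{(x,\dots,x):x\text{ a leaf}\}$. An element of $\mathrm{Sub}(B,M_{CT})$ is given by maps $\phi_1,\dots,\phi_n$ from leaves to leaves satisfying
$$\frac1n\sum_jQ(\phi_j)=Q(\mathrm{id}),\qquad\text{where } Q(\phi)_{xy}=\mathrm{lca}(\phi(x),\phi(y)).$$
Let $N_u$ count the leaves $x$ for which $\phi(x)$ lies in the subtree rooted at $u$. The entries of $Q(\phi)$ sum to
$$\sum_{a=0}^{k-2}\Big(l^2-\sum_{u\text{ of height }a}N_u^2\Big).$$
By Cauchy–Schwarz, this is maximal exactly when the $N_u$ are equal at each height, that is, when $\phi$ is bijective. Since the identity attains the maximum, every $\phi_j$ is bijective.

The matrices $Q(\phi_j)$ thus have the same Frobenius norm as their average $Q(\mathrm{id})$. By strict convexity, they all equal $Q(\mathrm{id})$. Each $\phi_j$ is then an isometry of the leaves, and it is induced by a tree automorphism because the leaf sets of subtrees are the metric balls. The binary tree has $2^{l-1}$ automorphisms, one for each choice of swaps at its $l-1$ internal vertices. Hence $|\mathrm{Sub}(B,M_{CT})|\le2^{n(l-1)}$, matching (2).

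**Part 3.** Among $m$ points on a sphere in $\mathbb R^3$, any given nonzero distance occurs at most $Cm^{4/3}$ times, for an absolute constant $C$ (Clarkson et al., 1990). In the argument of A.3, the pair $(\sigma(x_0),\sigma(x_1))$ therefore has $O(m^{4/3})$ choices, and a third basis point has at most two. If the basis has only one point, there are at most $m$ maps. Thus $|\mathrm{Sub}(B,M_{Eu})|=O(m^{4/3})$, which is below $2m^{3/2}$ for large $m$. $\square$
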